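# A Short Proof of the Capacity Theorem for the Discrete Memoryless Broadcast Channel with Degraded Message Sets and Unreliable Conference

Claude

*Autonomous unpublished manuscript*

**Abstract**—A link between two receivers can raise the rates of a broadcast channel, but if the link may fail, one code has to work both with it and without it. Itzhak and Steinberg determined the capacity region of this model for two-user memoryless channels with finite alphabets and degraded message sets, and described it in two ways. Their 2017 proof that the descriptions agree relies on extreme points, vertices of polytopes and three two-dimensional capacity regions. We prove the full theorem without these tools. Passing the auxiliary random variables through two erasure channels turns the outer bound directly into the inner bound. The converse needs one telescoping sum, and the direct part needs one likelihood-ratio estimate.

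**Index Terms**—Broadcast channels, conferencing decoders, degraded message sets, erasures, unreliable cooperation.

## I. Introduction

A transmitter often cannot know whether its receivers will be able to talk to each other. It can then send a basic message that is decodable in any case, together with a residual message that one of the receivers recovers only if help arrives.

The capacity region of the broadcast channel (BC) with degraded message sets is due to Körner and Marton [1]. Conferencing decoders were studied for the physically degraded BC in [2], and for degraded message sets in [3]. A conference that may be absent was treated in [4], [5], under physical degradedness. Itzhak and Steinberg [6] solved the general discrete memoryless BC with degraded message sets and an unreliable conference. Their journal paper [7] also treats a link with $k$ possible capacities. We did not have access to the proofs in [7], so our comparisons are with [6].

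This note gives a simpler proof of [6, Theorem 1]. The difficulty in that theorem is that its inner and outer bounds need not agree for a fixed distribution of the auxiliary variables. In [6] they are matched through the extreme points of the outer bound. Those with positive coordinates are handled as vertices of polytopes. The others are handled through three two-dimensional capacity regions, one of which is given its own converse and equivalence proofs.

We instead take an arbitrary point of the outer bound and erase the auxiliary variables until decoder 2 has no information to spare. The inner bound then follows by subtraction. The argument uses no special cases of the theorem and does not need the regions to be convex. We also shorten the converse and the direct part, while keeping the converse auxiliaries and the codebook of [6]. Besides elementary properties of entropy and compactness, we use only Fano's inequality, the law of large numbers and Carathéodory's theorem. The last serves only to justify a passage to the limit that [6] leaves implicit.

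The individual techniques have precedents. Dikstein, Permuter and Steinberg [8, Sec. V-A] modify an auxiliary variable to match two descriptions of the physically degraded cooperative region. Goldfeld, Permuter and Kramer [9] use both randomized auxiliaries and telescoping for the semi-deterministic BC with cooperation. The telescoping form of the Csiszár sum identity is from Kramer [10], and threshold decoding is classical [11]. Our contribution is the two-step erasure argument for this region and the short complete proof that results.

Section II describes the model, Section III states the theorem, and Section IV proves it.

## II. System Model and Definitions

The channel $p(y_1,y_2|x)$ is memoryless, has finite alphabets, and is used without feedback. The conference link runs from decoder 1 to decoder 2 and has capacity $C_1\ge0$. Logarithms are to base 2, $[k]=\{1,\dots,k\}$, $AB$ denotes the pair $(A,B)$, and $\emptyset$ denotes a constant random variable.

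**Definition 1.** In an $(n,\mu_0,\mu_0',\mu_1,v_1,\epsilon)$ code, the messages $M_0,M_0',M_1$ are independent and uniform on $[\mu_0],[\mu_0'],[\mu_1]$. The code comprises an encoder $X^n=f(M_0,M_0',M_1)$, a conference mapping $\phi:\mathcal Y_1^n\to[v_1]$, and decoders $g_1,g_2,g_2'$. When the link is absent, an error occurs if

$$g_1(Y_1^n)\ne(M_0,M_0',M_1)\quad\text{or}\quad g_2(Y_2^n)\ne M_0 .$$

When the link is present, an error occurs in these cases and also if

$$g_2'\big(Y_2^n,\phi(Y_1^n)\big)\ne M_0' .$$

The respective error probabilities $P_e\le P_e'$ must be at most $\epsilon$.

A nonnegative triple $(R_0,R_0',R_1)$ is *achievable* if, for all $\epsilon,\gamma>0$ and all large $n$, such a code exists with

$$\mu_0=\lceil 2^{n(R_0-\gamma)}\rceil,\quad \mu_0'=\lceil 2^{n(R_0'-\gamma)}\rceil,\quad \mu_1=\lceil 2^{n(R_1-\gamma)}\rceil,\quad v_1=\lceil 2^{n(C_1+\gamma)}\rceil .$$

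The capacity region $\mathcal C$ is the closure of the set of achievable triples. We write $S=R_0+R_0'+R_1$ for the sum rate.

## III. Capacity Region for the BC with Degraded Message Sets and Unreliable Conference

Consider distributions $p(u,v,x)p(y_1,y_2|x)$ in which $U$ and $V$ have arbitrary finite alphabets. The region $\mathcal R^i$ consists of the nonnegative triples that satisfy, for some such distribution,

$$
\begin{align}
R_0&\le I(U;Y_2) \tag{1a}\\
R_0'&\le I(V;Y_2|U)+C_1 \tag{1b}\\
R_1&\le I(X;Y_1|UV) \tag{1c}\\
R_0'+R_1&\le I(X;Y_1|U) \tag{1d}\\
S&\le I(X;Y_1). \tag{1e}
\end{align}
$$

The region $\mathcal R^o$ is defined in the same way by

$$
\begin{align}
R_0&\le I(U;Y_2) \tag{2a}\\
R_0+R_0'&\le I(UV;Y_2)+C_1 \tag{2b}\\
S&\le I(X;Y_1) \tag{2c}\\
S&\le I(U;Y_2)+I(X;Y_1|U) \tag{2d}\\
S&\le I(UV;Y_2)+C_1+I(X;Y_1|UV). \tag{2e}
\end{align}
$$

**Theorem 1** (Itzhak and Steinberg [6]). *For every memoryless BC with finite alphabets and every $C_1\ge0$,*

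$$\mathcal C=\mathcal R^o=\mathcal R^i .$$

*Outline of the proof:* Parts A, B and C of Section IV prove $\mathcal R^o\subseteq\mathcal R^i$, $\mathcal C\subseteq\mathcal R^o$ and $\mathcal R^i\subseteq\mathcal C$, respectively.

**Example.** Let $X$ be a uniform bit and $U=V=Y_1=Y_2=X$. The triple $(0,0,1)$ satisfies (2) but violates (1c) and (1d), because the auxiliaries reveal too much about $X$. Erasing them repairs both inequalities. In general a partial erasure is needed.

## IV. Proofs

The equivalence proof and the converse both use the quantity

$$J(A)=I(A;Y_2)+I(X;Y_1|A).$$

In this notation, (2c)–(2e) read

$$J(\emptyset)\ge S,\qquad J(U)\ge S,\qquad J(UV)\ge S-C_1. \tag{3}$$

### A. Equivalence Proof

An *erased copy* of $B$ is a variable $\tilde B$ that equals $B$ if $E=1$ and equals a new symbol if $E=0$. Here $E$ is a Bernoulli variable independent of all the variables introduced before it.

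**Lemma 2.** *If $I(A;Y_2)\le r\le I(AB;Y_2)$, then some erased copy $\tilde B$ of $B$ satisfies*

$$I(A\tilde B;Y_2)=r,\qquad I(X;Y_1|A\tilde B)\ge\min\{J(A),J(AB)\}-r .$$

*Proof.* Let $\lambda=\Pr(E=1)$. Since $E$ is a function of $\tilde B$ and is independent of $(A,B,X,Y_1,Y_2)$, conditioning on $E$ gives

$$
\begin{aligned}
I(A\tilde B;Y_2)&=(1-\lambda)I(A;Y_2)+\lambda I(AB;Y_2),\\
I(X;Y_1|A\tilde B)&=(1-\lambda)I(X;Y_1|A)+\lambda I(X;Y_1|AB).
\end{aligned}
$$

Choose $\lambda\in[0,1]$ so that the first line equals $r$. The two lines add up to $(1-\lambda)J(A)+\lambda J(AB)$, which is at least $\min\{J(A),J(AB)\}$. ∎

Let a nonnegative triple satisfy (2) with $(U,V,X)$. We construct $(\tilde U,\tilde V,X)$ with which it satisfies (1). Erasures preserve the law of $X$ and the Markov chain from the auxiliaries through $X$ to $(Y_1,Y_2)$. Thus the new distribution is admissible, and (1e) is just (2c).

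*First erasure.* Apply Lemma 2 with $A=\emptyset$, $B=U$ and $r=R_0$, as (2a) permits. By (3), the resulting $\tilde U$ satisfies

$$I(\tilde U;Y_2)=R_0,\qquad I(X;Y_1|\tilde U)\ge S-R_0=R_0'+R_1. \tag{4}$$

This gives (1a) and (1d). If $R_0'\le C_1$, then $\tilde V=\emptyset$ satisfies (1b) and (1c), and we are done.

*Second erasure.* If $R_0'>C_1$, apply Lemma 2 with $A=\tilde U$, $B=UV$ and $r=R_0+R_0'-C_1$. Since $\tilde U$ depends only on $U$ and an independent coin, $I(AB;Y_2)=I(UV;Y_2)$ and $J(AB)=J(UV)$. The hypothesis of the lemma therefore holds by (4) and (2b). Moreover, $J(A)\ge S$ by (4), and $J(AB)\ge S-C_1$ by (3). The resulting $\tilde V$ thus satisfies

$$I(\tilde V;Y_2|\tilde U)=r-R_0=R_0'-C_1,\qquad I(X;Y_1|\tilde U\tilde V)\ge S-C_1-r=R_1 .$$

These give (1b) and (1c). Hence $\mathcal R^o\subseteq\mathcal R^i$. ∎

### B. Converse Part

Given a code of length $n$, let $Q$ be uniform on $[n]$ and independent of the messages and outputs. Set

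$$T_i=(Y_1^{i-1},Y_{2,i+1}^n),\qquad T=(Q,T_Q),\qquad (X,Y_1,Y_2)=(X_Q,Y_{1,Q},Y_{2,Q}).$$

By memorylessness, the conditional law of $(Y_1,Y_2)$ given $X$, $T$ and the messages is $p(y_1,y_2|x)$.

**Lemma 3.** *For every function $M$ of the messages,*

$$
\begin{align}
I(X^n;Y_1^n)&\le nI(X;Y_1) \tag{5a}\\
I(M;Y_2^n)&\le nI(MT;Y_2) \tag{5b}\\
I(M;Y_2^n)+I(X^n;Y_1^n|M)&\le nJ(MT). \tag{5c}
\end{align}
$$

*Proof.* We have $H(Y_k^n)\le nH(Y_k)$ for $k=1,2$, and $H(Y_1^n|X^n)=nH(Y_1|X)$. Also,

$$H(Y_2^n|M)=\sum_{i=1}^nH(Y_{2,i}|MY_{2,i+1}^n)\ge nH(Y_2|MT).$$

These facts give (5a) and (5b). For $i<n$, the tuples $(T_i,Y_{1,i})$ and $(T_{i+1},Y_{2,i+1})$ consist of the same variables, so the following sum telescopes:

$$
\begin{aligned}
H(Y_1^n|M)-H(Y_2^n|M)&=\sum_{i=1}^n\big[H(T_iY_{1,i}|M)-H(T_iY_{2,i}|M)\big]\\
&=n\big[H(Y_1|MT)-H(Y_2|MT)\big].
\end{aligned}
$$

The second equality cancels $H(T_i|M)$ in each bracket. Adding the inequality $H(Y_2^n)-H(Y_1^n|X^n)\le n[H(Y_2)-H(Y_1|X)]$ yields (5c). ∎

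Let $(R_0,R_0',R_1)$ be achievable, and take a sequence of codes along which $n\to\infty$ and $\epsilon,\gamma\to0$. The messages are independent and determine $X^n$, so Fano's inequality gives

$$
\begin{align}
nR_0&\le I(M_0;Y_2^n)+o(n) \tag{6a}\\
n(R_0+R_0')&\le I(M_0M_0';Y_2^n)+nC_1+o(n) \tag{6b}\\
nS&\le I(X^n;Y_1^n)+o(n) \tag{6c}\\
n(R_0'+R_1)&\le I(X^n;Y_1^n|M_0)+o(n) \tag{6d}\\
nR_1&\le I(X^n;Y_1^n|M_0M_0')+o(n). \tag{6e}
\end{align}
$$

In (6b) we used that $(M_0,M_0')$ is decoded from $(Y_2^n,\phi(Y_1^n))$ and that $H(\phi(Y_1^n))\le nC_1+o(n)$.

Put $U=(M_0,T)$ and $V=M_0'$, and use Lemma 3 with $M=M_0$ and with $M=(M_0,M_0')$. Up to additive $o(1)$ terms:

- (6a) and (6b) give (2a) and (2b), by (5b);
- (6c) gives (2c), by (5a);
- the sums (6a)+(6d) and (6b)+(6e) give (2d) and (2e), by (5c).

To remove the $o(1)$ terms we use a standard support reduction (cf. [12, App. C]).

**Lemma 4.** *As $p(u,v,x)$ and the finite alphabets of $U,V$ vary, the vector of right-hand sides of (2) ranges over a compact set.*

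*Proof.* For an input distribution $q$, let $F(q)$ be the pair $(H(Y_2),I(X;Y_1))$ computed under $q$. Write $q_u=p_{X|U=u}$, $q_{uv}=p_{X|U=u,V=v}$ and $G_u=\sum_vp(v|u)F(q_{uv})$. The right-hand sides of (2) are determined by

$$\sum_u p(u)\,\big(q_u,F(q_u),G_u\big)\in\mathbb R^{|\mathcal X|+4}. \tag{7}$$

Carathéodory's theorem [13, Theorem 17.1] states that a convex combination of points in $\mathbb R^d$ is a convex combination of at most $d+1$ of them. For each $u$, apply it to

$$(q_u,G_u)=\sum_vp(v|u)\,\big(q_{uv},F(q_{uv})\big),$$

and relabel the surviving values of $v$ by elements of $[|\mathcal X|+3]$. Then apply it to (7), leaving at most $|\mathcal X|+5$ values of $u$. Neither step changes (7). The set in question is therefore a continuous image of a single probability simplex. ∎

By Lemma 4, along a subsequence of the codes the right-hand sides of (2) converge to those of one distribution. Thus every achievable triple lies in $\mathcal R^o$. The same subsequence argument shows that $\mathcal R^o$ is closed, so $\mathcal C\subseteq\mathcal R^o$. ∎

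### C. Direct Part

Fix a nonnegative triple and a distribution satisfying (1). Fix $\gamma>0$ and take $\mu_0,\mu_0',\mu_1,v_1$ as in Section II. Bold letters denote sequences of length $n$, and $p$ applied to them denotes the corresponding product distribution.

*Codebook generation.* Draw $\mathbf u(m_0)\sim p(\mathbf u)$ for each $m_0$. Then draw $\mathbf v(m_0,m_0')\sim p(\mathbf v|\mathbf u(m_0))$ for each pair, and $\mathbf x(m_0,m_0',m_1)\sim p(\mathbf x|\mathbf u(m_0),\mathbf v(m_0,m_0'))$ for each triple. The draws in each layer are independent given the earlier layers. The *bin* of $m_0'$ is its residue modulo $v_1$.

*Encoding and decoding scheme.* The encoder sends $\mathbf x(m_0,m_0',m_1)$. Each line of (1) contains one mutual information $I=I(B;Y|A)$, possibly with $A=\emptyset$. We say that sequences $(\mathbf a,\mathbf b,\mathbf y)$ *pass the test* of that line if

$$p(\mathbf y|\mathbf a,\mathbf b)>2^{n(I-\gamma/2)}\,p(\mathbf y|\mathbf a). \tag{8}$$

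- $g_1$ returns the unique message triple whose codewords pass tests (1c), (1d) and (1e) with $\mathbf y_1$. The conference message is the bin of its second entry.
- $g_2$ returns the unique $\hat m_0$ for which $(\mathbf u(\hat m_0),\mathbf y_2)$ passes test (1a).
- $g_2'$ computes $\hat m_0=g_2(\mathbf y_2)$ and returns the unique $\hat m_0'$ in the received bin for which $(\mathbf u(\hat m_0),\mathbf v(\hat m_0,\hat m_0'),\mathbf y_2)$ passes test (1b).

A decoder without a unique candidate returns a fixed value.

*Error probability analysis.* Fix the transmitted triple $(m_0,m_0',m_1)$. The table lists the *rivals* for each test. A tilde marks an incorrect index and a dot marks an arbitrary one.

| Test | $(A,B,Y)$ | Rivals | Number of rivals, at most |
|---|---|---|---|
| (1a) | $(\emptyset,U,Y_2)$ | $\tilde m_0$ | $\mu_0-1$ |
| (1b) | $(U,V,Y_2)$ | $(m_0,\tilde m_0')$, with $\tilde m_0'$ in the bin of $m_0'$ | $(\mu_0'-1)/v_1$ |
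| (1c) | $(UV,X,Y_1)$ | $(m_0,m_0',\tilde m_1)$ | $\mu_1-1$ |
| (1d) | $(U,X,Y_1)$ | $(m_0,\tilde m_0',\cdot)$ | $(\mu_0'-1)\mu_1$ |
| (1e) | $(\emptyset,X,Y_1)$ | $(\tilde m_0,\cdot,\cdot)$ | $(\mu_0-1)\mu_0'\mu_1$ |

Suppose the transmitted codewords pass all five tests and no rival passes the test of its row. Then $g_1$ and $g_2$ are correct, so the conference carries the correct bin and $g_2'$ is correct as well.

The transmitted codewords and the outputs are jointly i.i.d. according to $p$. By the law of large numbers, they pass all five tests with probability $1-o(1)$.

A rival shares $\mathbf a$ with the transmitted triple, and given $\mathbf a$, its codeword $\mathbf b$ is independent of $\mathbf y$. By (8), it passes its test with probability

$$\sum_{\text{passing }(\mathbf a,\mathbf b,\mathbf y)}p(\mathbf a,\mathbf b)\,p(\mathbf y|\mathbf a)\le2^{-n(I-\gamma/2)} .$$

Each message size $\mu$ and its rate $R\ge0$ satisfy $\mu-1\le2^{n(R-\gamma)}$ and $\mu\le2\cdot2^{nR}$. Also $v_1\ge2^{nC_1}$. By the corresponding line of (1), each row therefore has at most $4\cdot2^{n(I-\gamma)}$ rivals. The union bound gives, on average over codebooks,

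$$\mathbb E[P_e']\le o(1)+20\cdot2^{-n\gamma/2}\longrightarrow0 .$$

For every $\epsilon>0$ and all large $n$, some codebook thus has $P_e\le P_e'\le\epsilon$. Hence $\mathcal R^i\subseteq\mathcal C$, and Theorem 1 is proved. ∎
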